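\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\kw}[1]{\mathit{#1}}
\newcommand{\att}{\mathrm{attacker}}
\newcommand{\ev}{\mathrm{event}}
\newcommand{\mev}{\mathrm{m\text{-}event}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\pk}{\kw{pk}}
\newcommand{\senc}{\kw{senc}}
\newcommand{\aenc}{\kw{aenc}}
\newcommand{\sign}{\kw{sign}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pst}{P_{\mathrm{store}}}
\newcommand{\emit}{\mathrm{emit}}
\newcommand{\parse}{\mathrm{parse}}
\newcommand{\val}{\mathrm{val}}
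\newcommand{\Bad}{\mathrm{Bad}}

\title{Computational Soundness of Correspondences\\
for Protocols that Reveal Keys:\\
Horn Clauses versus the Dolev-Yao Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study what symbolic proofs guarantee for protocols that use keys and
later reveal them at the adversary's choice. We show that the Dolev-Yao
model is computationally unsound for such protocols, assuming
subexponentially secure indistinguishability obfuscation, one-way
permutations, and collision-resistant hashing. We give a fixed protocol
without key cycles that symbolically preserves a secret for any number
of sessions. It loses this secret when run with a particular IND-CCA
public-key scheme and a particular authenticated symmetric scheme, which
have no parameters shared between keys.

In contrast, we show that the Horn clause abstraction of ProVerif is
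sound for encryption and signatures under the standard security notions,
no matter when keys are revealed or how deeply they are wrapped. This
holds for honestly generated keys, provided that saturation terminates,
its result passes a check that excludes key cycles, and no existential
variable of the correspondence links two events. Secrecy and agreement
are correspondences of this form.
\end{abstract}

\section{Introduction}

Security protocols are usually verified in the Dolev-Yao
model~\cite{DY}, in which messages are terms, and then run on bitstrings.
A computational soundness theorem connects the two settings: it states
that a symbolic proof remains valid for every implementation of the
primitives that meets the standard security definitions. The classical
theorems of this kind exclude two behaviors. The first is to create key
cycles, which is known to be a real danger~\cite{KRW}. The second is to
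use a key and to reveal it later. This is the \emph{commitment
problem}~\cite{BP}: a reduction has to know in advance which keys will
stay secret. The second exclusion is severe, because adaptive corruption
and session key compromise consist precisely in revealing keys after use.
Yet the failure of a reduction does not tell us whether secrecy and
authentication are actually at risk.

The verifier ProVerif has a limitation that looks similar.
Blanchet~\cite{Bla} proves correspondences (if some event is executed,
then certain others have been) by abstracting the protocol into Horn
clauses. He points out that the abstraction fails on values that are
secret only for a while~\cite[Section~5.2.2]{Bla}. Such failures are
regarded as false attacks, the Dolev-Yao semantics being the reference.
We show that the abstraction can be right where the reference is wrong.

Our first result (Theorem~\ref{th:sound}) is that Horn clause proofs are
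not affected by the commitment problem. We consider symmetric encryption,
public-key encryption, and signatures, with a public channel and honestly
generated keys. Suppose that the algorithm of~\cite{Bla}, with its basic
selection function, proves a correspondence in which no existential
variable links two events, and that the saturated clauses respect an
order on keys. Then the correspondence holds for every standard
implementation. Keys may be revealed adaptively, and chains of keys
encrypting keys may have any length. The reduction runs the saturated
clauses in order to predict which keys will stay secret.

Our second result (Theorem~\ref{th:unsound}) is that the same statement
is false for the Dolev-Yao semantics itself, assuming subexponentially
secure indistinguishability obfuscation, one-way permutations, and
collision-resistant hashing. A small key store, which encrypts keys only
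under older keys, is symbolically secure, but an efficient adversary
recovers its secret for a suitable standard implementation. The
encryption scheme is contrived. However, it is secure in the plain sense:
keys are generated independently, with no common reference string and no
oracle, and encryption coins are never revealed. So, under these
assumptions, the restriction on revealing keys cannot simply be dropped
from the classical soundness theorems, by any proof technique.

\paragraph{Related Work}
Computational soundness was introduced by Abadi and Rogaway~\cite{AR}.
It was extended to active adversaries in~\cite{MW,CW,BHU}, for protocols
that do not send secret keys. We use the translation between terms and
bitstrings developed in these works. Backes and Pfitzmann~\cite{BP} allow
symmetric keys to be sent, but exclude the commitment problem. Our
assumptions of honest key generation and of an order on keys are similar
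to those of Comon-Lundh and Cortier~\cite{CC}. Backes, Malik, and
Unruh~\cite{BMU} remove the restrictions on protocols by requiring a much
stronger notion of encryption, formulated in an oracle model.

Under standard notions, Panjwani~\cite{Pan} handles adaptive corruption
with a loss that is exponential in the depth of the key graph, and
Hajiabadi and Kapron~\cite{HK} treat active attacks under a bound on that
depth. Jafargholi et al.~\cite{JKK} recast such reductions as pebbling
games. Kamath et al.~\cite{KKPW} prove lower bounds on the loss of
restricted black-box reductions; these bounds do not provide an insecure
scheme. Computationally sound type systems~\cite{Laud,FKS} avoid the
commitment problem by static secrecy labels. Theorem~\ref{th:sound} can be
read as computing such labels, key by key, from the output of the
verifier. The idea that saturation gives a polynomial-time decision
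procedure goes back to Basin and Ganzinger~\cite{BG}.

The closest negative results concern selective opening. Bellare et
al.~\cite{BDWY} separate standard security from a simulation-based
notion, without recovering a secret. Hofheinz, Rao, and Wichs~\cite{HRW}
recover a secret from encrypted Shamir shares, and Holmgren and
Waters~\cite{HW} obtain a separation from weaker assumptions. We borrow
from~\cite{HRW} the idea of a hidden decoder that is harmless because a
random check makes its result independent of any one ciphertext. Shamir
sharing is not available in the Dolev-Yao model, so we replace it by a
circuit of encryptions, analyzed in the spirit of~\cite{KKPW}. Moreover,
the decoder of~\cite{HRW} is a single program that can decrypt all the
ciphertexts. This requires either one key with revealed coins, or
parameters shared by all keys. The main difficulty in our construction is
to distribute the decoder among independent keys. To this end we adapt
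the low-probability extraction of Khurana and Sahai~\cite{KS}, the
verifiable obfuscation by majority of Badrinarayanan et al.~\cite{BGJS},
and the double encryption of Naor and Yung~\cite{NY}.

\paragraph{Outline}
Section~\ref{sec:calc} presents the calculus, its two semantics, and the
key store. Section~\ref{sec:horn} defines correspondences and their
proofs by Horn clauses. Section~\ref{sec:sound} gives the soundness
theorem, Section~\ref{sec:unsound} constructs the counterexample, and
Section~\ref{sec:concl} concludes. The longer proofs are in the
appendices.

\section{The Process Calculus}\label{sec:calc}

\subsection{Syntax and Symbolic Semantics}

We use the calculus of~\cite[Section~2]{Bla} with a single public
channel. Processes are built from $0$, $P\mid Q$, $!P$, $(\nu a)P$,
$\inp(x).P$, $\out(M).P$, $\ev(e(M_1,\ldots,M_n)).P$, equality tests, and
function applications $\kw{let}\ x=g(M_1,\ldots,M_n)\ \kw{in}\ P$. Tests
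and destructor applications may have $\kw{else}$ branches. Nested terms
abbreviate successive applications. Free names are public constants.
Each restriction creates a nonce or a key of one of three \emph{kinds}:
symmetric, decryption, or signing.

The constructors are pairing, the public part $\pk(k)$ of a key, and the
three \emph{cryptograms} $\senc(m,k,r)$, $\aenc(m,\pk(k),r)$, and
$\sign(m,k,r)$. In all three, we call $m$ the plaintext and $k$ the key.
The destructors are the projections and
\begin{gather*}
\kw{sdec}(\senc(x,y,z),y)\to x,\qquad
\kw{adec}(\aenc(x,\pk(y),z),y)\to x,\\
\kw{check}(\sign(x,y,z),\pk(y))\to x.
\end{gather*}
The symbolic adversary can also read the plaintext of any signature.
The coins $r$ are a name created just before the cryptogram and used
nowhere else. The creation of a key $k$ includes the output of $\pk(k)$,
which is merely an identifier when $k$ is symmetric. We omit coins and
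these outputs when writing processes. A \emph{plaintext position} of a
term is a position reached from the root through components of pairs and
plaintexts of cryptograms.

The \emph{symbolic} (Dolev-Yao) semantics is that of~\cite{Bla}: the
protocol runs on terms, in parallel with an arbitrary process without
events.

\subsection{Computational Semantics}\label{sec:comp}

Let $\lambda$ be the security parameter. An adversary is \emph{efficient}
when it is a family of probabilistic circuits of size polynomial in
$\lambda$. In the computational semantics, processes compute on
bitstrings. The adversary schedules all steps, receives the outputs, and
chooses the inputs. It may also obtain freshly generated keys of any
kind, with which it plays dishonest participants.

Keys are \emph{honestly generated}: an operation fails unless its key
argument is a key of the right kind generated during the execution (or
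the public part of one, as appropriate). A process stops when a
constructor fails. This idealization restricts Theorem~\ref{th:sound}.
Theorem~\ref{th:unsound} holds with or without it.

\begin{definition}
An implementation of the primitives by stateless polynomial-time
algorithms is \emph{standard} when:
\begin{enumerate}
\item[I1.] Constants, nonces, pairs, keys, public parts, and the three
sorts of cryptograms have disjoint, recognizable encodings. Pairing is
injective, projections succeed exactly on pairs, and a pair is longer
than its components together. For each $\lambda$, nonces and keys of each
kind have fixed lengths, and the length of a pair or cryptogram is
computable from those of its components or plaintext.
\item[I2.] Key generation takes only $1^\lambda$ as input, and the public
part is a function of the key. A cryptogram carries the public part of
its key. Decryption and verification are deterministic and perfectly
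correct. They accept only cryptograms of the right sort that carry the
right public part, and return a shorter string.
\item[I3.] A fresh nonce, the public part of a fresh key, and a fresh
cryptogram for any given key and plaintext take each value with
negligible probability.
\item[I4.] Against efficient adversaries that know the public part,
symmetric encryption is IND-CPA and INT-CTXT, public-key encryption is
IND-CCA, and signatures are strongly unforgeable.
\end{enumerate}
\end{definition}

Only I4 is a hardness assumption. The other conditions are met by usual
schemes after adding type tags, random key identifiers, and random salts.

\subsection{Example}\label{sec:example}

Our running example is a key store with a symmetric master key $K$ and a
secret nonce $s$. We write $[t,M]$ for $\senc((t,M),K)$, where $t$ is a
constant. The prefix $\inp[t,y]$ receives a message, decrypts it with
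$K$, checks the tag $t$, and binds $y$. The prefix $\inp[t,{=}y]$
compares with $y$ instead.

A session creates a key $k$, publishes the \emph{handle} $[\key,k]$, and
offers a single choice. The key is either \emph{opened}, that is,
revealed, or \emph{sealed}, after a check $S$:
\[
\begin{aligned}
G(k,S)={}&\out([\key,k]).\inp(z).\\
&\kw{if}\ z=\mathsf{open}\ \kw{then}\ \ev(\kw{opened}(k)).\out(k)\\
&\kw{else}\ S.\ev(\kw{sealed}(k)).\out([\safe,k])
\end{aligned}
\]
A new key may be wrapped under older keys, its \emph{parents}. It can
then be sealed only if each wrapping is protected by a sealed parent. The
key $k$ is a decryption key in $P_{\mathrm{src}}$ and a symmetric key
elsewhere.
\begin{align*}
P_{\mathrm{src}}={}&(\nu k)\big(G(k,\text{no check})\mid
 {!}\,\inp(u).\kw{let}\ ({=}\ans,y)=\kw{adec}(u,k)\ \kw{in}\ \out(y)\big)\\
P_{\mathrm{imp}}={}&\inp[\key,y_1].(\nu k)\,
 \out(\aenc((\key,k),\pk(y_1))).G(k,\inp[\safe,{=}y_1])\\
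P_{\mathrm{or}}={}&\inp[\key,y_1].\inp[\key,y_2].(\nu k)\,
 \out(\senc(k,y_1)).\out(\senc(k,y_2)).\\*
&G(k,\inp[\safe,{=}y_1].\inp[\safe,{=}y_2])\\
P_{\mathrm{and}}={}&\inp[\key,y_1].\inp[\key,y_2].(\nu k)\,
 \out(\senc(\senc(k,y_1),y_2)).\\*
&G(k,\kw{if}\ z=\mathsf{left}\ \kw{then}\ \inp[\safe,{=}y_1]\
 \kw{else}\ \inp[\safe,{=}y_2])\\
P_{\mathrm{use}}={}&\inp[\safe,y].\out(\senc(s,y))\\
P_{\mathrm{test}}={}&\inp(u).\kw{if}\ u=s\ \kw{then}\ \ev(\kw{leak})\\
\Pst={}&(\nu K)(\nu s)({!P_{\mathrm{src}}}\mid{!P_{\mathrm{imp}}}\mid
 {!P_{\mathrm{or}}}\mid{!P_{\mathrm{and}}}\mid{!P_{\mathrm{use}}}\mid
 P_{\mathrm{test}})
\end{align*}
In the check of $P_{\mathrm{and}}$, both branches continue with the rest
of $G$. The process $P_{\mathrm{src}}$ decrypts messages tagged $\ans$,
which the store never produces. The secret $s$ is encrypted only under
sealed keys, and the event $\kw{leak}$ records that the adversary has
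found it.

\section{Correspondences and Horn Clause Proofs}\label{sec:horn}

\subsection{Definition of Correspondences}

An \emph{atom} is an event symbol applied to variables and constants. A
\emph{correspondence} has the form
\[
\ev(q_0)\rightsquigarrow\Phi,\qquad
\Phi=\bigvee_{j=1}^{w}\bigwedge_{k}\ev(q_{jk}),
\]
where $q_0$ and the $q_{jk}$ are atoms. The variables that do not occur
in $q_0$ are \emph{existential}. Let $\theta$ give values to the
variables of $q_0$. We say that $\theta\Phi$ \emph{holds} in a set $E$ of
events when, for some $j$ and some extension $\theta'$ of $\theta$, all
$\theta'q_{jk}$ belong to $E$. An execution \emph{violates} the
correspondence when it executes some $\theta q_0$ while $\theta\Phi$ does
not hold in the set of events executed so far.

\begin{definition}
A process satisfies a correspondence \emph{symbolically} when no symbolic
execution violates it, and \emph{computationally} when every efficient
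adversary causes a violation with negligible probability. The
correspondence is \emph{join-free} when no existential variable occurs in
two atoms of the same conjunction.
\end{definition}

\begin{example}
Secrecy, written $\ev(\kw{leak})\rightsquigarrow\mathrm{false}$, is
join-free. So is agreement under adaptive compromise:
\[
\begin{aligned}
\ev(\kw{accept}(a,b,k))\rightsquigarrow{}&\ev(\kw{sent}(a,b,k))\vee
\ev(\kw{revealed}(k))\\
&\vee\ev(\kw{corrupt}(a))\vee\ev(\kw{corrupt}(b)).
\end{aligned}
\]
The following correspondence for the key store is not join-free:
\begin{equation}\label{eq:join}
\ev(\kw{leak})\rightsquigarrow\ev(\kw{opened}(x))\wedge\ev(\kw{sealed}(x)).
\end{equation}
\end{example}

\subsection{Certificates}

We recall the translation of~\cite[Section~5]{Bla}. Terms are represented
by \emph{patterns}. A name created by $(\nu a)$ becomes $a[\ldots]$, whose
arguments are the messages received above the restriction and the session
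identifiers of the replications above it. Distinct names thus have
distinct patterns. There is an infinite supply of \emph{attacker names}.

The attacker's clauses give it these names and the constants, and let it
apply all constructors and destructors. An output of $p$ by the protocol
yields a clause $H\Rightarrow\att(p)$, and an event $e$ yields
$H\Rightarrow\ev(e)$. Here $H$ contains $\att(p')$ for each earlier input
$p'$ and $\mev(e')$ for each earlier event $e'$ on the same branch of the
process. Successful tests and destructor applications are reflected by
unification, and $\kw{else}$ branches are always considered possible. No
clause concludes an $\mev$ fact; these facts range over a set $E$ of
allowed events, which is left unknown.

For a set $\R$ of clauses and a set $E$ of closed events, let $D(E)$ be
the set of closed patterns $p$ such that $\att(p)$ is derivable from
$\R\cup\{\mev(e)\mid e\in E\}$. A closed hypothesis $\att(p)$ or
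$\mev(e)$ is \emph{true for $E$} when $p\in D(E)$ or $e\in E$
respectively.

\begin{definition}
A \emph{certificate} for $P$ is a finite set $\R$ of clauses
$H\Rightarrow\att(p)$, with $\att$ and $\mev$ hypotheses, such that:
\begin{enumerate}
\item[C1.] For every $E$, if a closed instance $H\Rightarrow\att(p)$ of a
clause of the attacker or of $P$ has its hypotheses true for $E$, then
$p\in D(E)$.
\item[C2.] In each clause $H\Rightarrow\att(p)$ of $\R$, $p$ is not a
variable. If $\att(p')\in H$, then $p'$ is a proper subterm of $p$ or a
variable absent from $p$. If a variable $x$ is at a plaintext position of
$p$, then $\att(x)\in H$.
\end{enumerate}
The certificate \emph{proves} $\ev(q_0)\rightsquigarrow\Phi$ when, for
every $E$ and every closed instance $H\Rightarrow\ev(\theta q_0)$ of a
clause of $P$ whose hypotheses are true for $E$, $\theta\Phi$ holds
in~$E$.
\end{definition}

The verifier computes certificates, as the next proposition shows. The
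results of this section are proved in Appendix~\ref{app:cert}.

\begin{proposition}\label{prop:sat}
Suppose that the solving algorithm of~\cite[Section~6]{Bla} terminates on
$P$, with the selection function $\mathsf{sel}_0$ and no secrecy
assumptions. Then the saturated clauses that conclude $\att$ facts form a
certificate. It proves every correspondence for which the test
of~\cite[Theorem~4]{Bla} succeeds.
\end{proposition}

We still have to exclude key cycles. Give each key restriction of $P$ a
\emph{level} in $\mathbb N$. For closed patterns $a,b$ of protocol keys,
write $a\prec b$ when $a$ has a smaller level than $b$, or has the same
level and is a proper subterm of $b$. In the latter case, $a$ is created
before $b$.

\begin{definition}
A certificate is \emph{ordered} when the following holds for some choice
of levels. Let $H\Rightarrow\att(p)$ be one of its clauses, and let $b$
be a protocol key pattern at a plaintext position of $p$, below an
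encryption. For every closed substitution $\sigma$ that makes the key of
this encryption a protocol key $a$ of the right kind, $a\prec\sigma b$ or
$\att(a)\in\sigma H$.
\end{definition}

This condition is checked clause by clause. It does not bound the length
of chains of keys, since a chain can stay within one level.

\begin{proposition}\label{prop:store}
The process $\Pst$ has an ordered certificate that
proves~\eqref{eq:join}. It symbolically satisfies
$\ev(\kw{leak})\rightsquigarrow\mathrm{false}$.
\end{proposition}

The second claim follows from the first, because a session cannot both
open and seal its key. The Horn clauses forget this exclusion, so they
derive $\ev(\kw{leak})$ when all events are allowed. This is a typical
false attack.

\section{Soundness of Horn Clause Proofs}\label{sec:sound}

\begin{theorem}\label{th:sound}
If a join-free correspondence is proved by an ordered certificate for
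$P$, then $P$ satisfies it computationally, with honestly generated keys,
in every standard implementation.
\end{theorem}

The proof is in Appendix~\ref{app:sound}. Its idea is as follows. By
join-freeness, a violation is witnessed by at most $w$ partly
instantiated atoms that have no executed instance. Let $E$ consist of
\emph{all} the events that are not instances of these atoms, whether or
not they are ever executed. Call a key secret when its pattern is outside
$D(E)$. This notion ignores the later choices of the adversary, and by C2
it can be decided in polynomial time at the creation of the key. The
reduction does not know the $w$ atoms, whose arguments may be arbitrary
bitstrings. It only has to guess the places where they first appear in
its own derivations, which costs a polynomial factor. It can then replace
the plaintexts under secret keys by zeros, following the order~$\prec$.

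\begin{remark}
Suppose that an event symbol occurs once in $P$, and that one of its
arguments is a name created after the last replication above it. Then its
executions have distinct arguments, except with negligible probability.
So agreement on all its arguments is injective, as
in~\cite[Section~7.2]{Bla}.
\end{remark}

\section{Unsoundness of the Dolev-Yao Model}\label{sec:unsound}

A primitive is \emph{subexponentially secure} when, for some
$\varepsilon\in(0,1)$ and every large value $t$ of its security
parameter, circuits of size $2^{t^\varepsilon}$ have advantage at most
$2^{-t^\varepsilon}$ against it.

\begin{theorem}\label{th:unsound}
Assume that perfectly correct indistinguishability obfuscation, one-way
permutations, and collision-resistant hash functions exist, all
subexponentially secure. Then there are a standard implementation and an
efficient adversary for which $\Pst$ executes $\kw{leak}$ with
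overwhelming probability.
\end{theorem}

Together with Proposition~\ref{prop:store}, this gives:

\begin{corollary}
Under the same assumptions, symbolic secrecy does not imply computational
secrecy, even for protocols that encrypt keys only under older keys.
Moreover, Theorem~\ref{th:sound} is false without join-freeness.
\end{corollary}

The adversary makes the store build a circuit of wrapped keys. It opens
most of them, in such a way that every sealed source key suffices to
unwrap a sealed root key. The decryption algorithm contains a
\emph{service}, reached through $P_{\mathrm{src}}$, by which the sealed
sources jointly release the root key if at least one of them can unwrap
it. This is compatible with IND-CCA security provided that the result
never depends on what a single source decrypts. A random choice of the
opened keys guarantees this. The sources must therefore toss coins
together and then evaluate a circuit together. Each source has to be safe
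when all the others are forged, although it has no state and shares no
trusted data with them.

\subsection{Tools and Parameters}

The assumptions give the following tools. They are all subexponentially
secure, and we take a common $\varepsilon$.
\begin{itemize}
\item \emph{Obfuscation} preserves the function of a circuit, and
obfuscations of equivalent circuits of equal size are indistinguishable.
We pad a circuit to a size that is independent of its hardwired secrets
and is at least the indicated parameter, and use this size as security
parameter.
\item \emph{Commitments.} A bit $b$ is committed as
$(f(r),h(r)\oplus b)$, where $f$ is a one-way permutation with hard-core
predicate $h$. Strings are committed bit by bit. Commitments are hiding,
and \emph{every} string of the right length has exactly one opening.
\item \emph{Witness-indistinguishable (WI) proofs} for NP, with one
message and no setup~\cite{BiP}. False statements have no accepted proof,
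and proofs made with different witnesses are indistinguishable.
\item A \emph{verifiable random function} (VRF)~\cite{Bit}, extended to
inputs of any length by hashing. The secret key produces a
\emph{certified value}, that is, a value and a publicly verifiable proof.
For every verification key, even a forged one, each input has at most one
value with an accepted proof. For an honest key, the value at an
adaptively chosen input is pseudorandom given certified values at other
inputs.
\item Pseudorandom functions, authenticated encryption, strongly
unforgeable signatures, and perfectly correct IND-CCA
encryption~\cite{SW}.
\end{itemize}
Let $W$ be the power of two in $[\lambda,2\lambda)$, and, for large
$\lambda$, let
\begin{gather*}
d=\lfloor\log\log\log\log\lambda\rfloor,\quad n=2^d,\quad N=nW,\quad
\ell_i=(N+1-i)\lambda\quad(1\le i\le N),\\
\kappa=\lceil(\log\lambda)^{2/\varepsilon}\rceil,\qquad
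\mu=\lceil\lambda^{4/\varepsilon}\rceil,\qquad
\mu'=\lceil\mu^{2/\varepsilon}\rceil.
\end{gather*}
Then $W^{-d}$ is negligible and $\ell_i\le\lambda^3$. The parameters
$\kappa$, $\mu$, and $\mu'$ give security $\lambda^{\log\lambda}$,
$2^{\lambda^4}$, and $2^{\mu^2}$ respectively.

\subsection{The Encryption Schemes}

A \emph{symmetric key} is the opening of a commitment to a key of an
authenticated encryption scheme, both with parameter $\kappa$. Its public
part is the commitment. Encryption uses the committed key, and adds a
random $\kappa$-bit salt to the plaintext. This scheme satisfies I4
because the commitment is hiding.

A \emph{decryption key} consists of:
\begin{itemize}
\item three key pairs $(ek_\beta,dk_\beta)$, $\beta=0,1,2$, of an IND-CCA
scheme, and commitments $\kw{com}_0,\kw{com}_1$ to $dk_0,dk_1$ with their
openings, all with parameter $\kappa$;
\item a VRF key pair with parameter $\mu'$, and a pseudorandom function
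key with parameter~$\lambda$.
\end{itemize}
Its public part contains the three $ek_\beta$, the two commitments, and
the VRF verification key. For $\beta\in\{0,1\}$, the \emph{witness}
$\omega_\beta$ is $\beta$ together with the opening of
$\kw{com}_\beta$. Every public part, even a forged one, has exactly two
witnesses.

The encryption of $m$ is $(0,c_0,c_1,c_2)$, where $c_0$ and $c_1$ encrypt
$m$ under $ek_0$ and $ek_1$, and $c_2$ encrypts $(m,c_0,c_1)$ and a
random $\lambda$-bit salt under $ek_2$. To decrypt it, one decrypts
$c_2$, checks that it contains $c_0$ and $c_1$, and returns $m$.

Decryption also accepts ciphertexts $(1,\kw{request},\kw{padding})$. It
returns the pair $(\ans,y)$, where $y$ is the answer of the service of
Section~\ref{sec:service}. It fails if the service rejects the request or
if this pair is not shorter than the ciphertext. All cryptograms are
encoded canonically, with the tags and public parts required by I1 and
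I2. Signatures play no role, and we use any standard scheme.

\subsection{The Circuit}\label{sec:circuit}

Consider the complete binary tree of depth $d$, with leaves
$1,\ldots,n$. For each vertex $v$ and each $b\in\{0,\ldots,W-1\}$, we
define a gate $g_{v,b}$. If $v$ is a leaf, this gate is a \emph{source}.
Otherwise, for each child $u$ of $v$, take $W$ new \emph{copy} gates,
with parents $g_{u,0},\ldots,g_{u,W-1}$ respectively, and combine them by
a complete binary tree of new AND gates. Then $g_{v,b}$ is the OR of the
tops of these two AND trees. The \emph{block} $(v,b)$ consists of
$g_{v,b}$ and the new gates used in its definition. There are $O(nW^2)$
gates. We number the sources from $1$ to $N$.

The store realizes this circuit with one key per gate. A copy gate uses
$P_{\mathrm{imp}}$ if its parent is a source, and $P_{\mathrm{or}}$ with
equal parents otherwise. A \emph{wire} is a ciphertext that wraps the key
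of a gate. We count one wire per copy or AND gate, and two per OR gate.
The \emph{parents of a wire} are the one or two gates under whose keys it
is encrypted. They always lie in a single block.

A \emph{challenge} $\chi$ assigns an element of $\{0,\ldots,W-1\}$ to
each vertex. We view challenges as bitstrings, and take them as the
values of the VRF. The \emph{route} of a leaf $m$ starts at
$g_{m,\chi(m)}$. From $g_{u,\chi(u)}$, where $u$ is a child of $v$, it
goes to the copy of this gate in the block $(v,\chi(v))$, then up the AND
tree, and then to $g_{v,\chi(v)}$. All routes end at the same gate of the
root vertex, the \emph{target}. Let $U(\chi)$ be the set of gates on the
$n$ routes. It meets only blocks of the form $(v,\chi(v))$, and each of
its AND gates has exactly one parent in it.

A \emph{layout} $L$ gives a public part for each gate and a string for
each wire, in the formats that the store would produce, with pairwise
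distinct VRF keys at the sources. It need not come from the store. Since
openings are unique, $L$ determines the \emph{true key} of each
non-source gate and the two witnesses of each source. A wire is
\emph{correct} when decrypting it with the true keys of its parents
yields the true key of its gate. If its parent is a source, we require
instead that both $c_0$ and $c_1$ decrypt, with the committed keys, to
this true key tagged by $\key$. A block is \emph{faulty} when it contains
the parents of an incorrect wire.

If the faulty blocks belong to fewer than $d$ distinct vertices, let
$\Bad(L)=\emptyset$. Otherwise, let
\[
\Bad(L)=\{\chi\mid\chi(v)=b\text{ for every faulty block }(v,b)\}.
\]
In both cases, $\Bad(L)$ contains at most a fraction $W^{-d}$ of the
challenges.

An \emph{audit} for $(L,\chi)$ gives the true key, or both witnesses, of
each gate outside $U(\chi)$. It \emph{passes} when all wires without a
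parent in $U(\chi)$ are correct. This can be checked efficiently, since
true keys are recognized by their public parts.

From an audit we build a circuit $F$, with one input for each leaf. It
returns $\bot$ unless, for every $m$, its $m$-th input is a witness of
$g_{m,\chi(m)}$. Otherwise, it follows each route. It decrypts the
component $c_\beta$ of the first wire with the given witness
$\omega_\beta$, and then the next wires in turn, taking the second key of
each AND gate from the audit. A route \emph{succeeds} when each step
yields the true key of the next gate. The circuit returns the true key of
the target if some route succeeds, and $\bot$ otherwise. It contains only
data of parameter $\kappa$ for $O(nd\log W)$ gates, so it has size
$(\log\lambda)^{O(1)}$.

\begin{lemma}\label{lem:const}
If an audit for $(L,\chi)$ passes and $\chi\notin\Bad(L)$, then $F$ takes
the same value on all tuples of witnesses.
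\end{lemma}
\begin{proof}
Every incorrect wire has a parent in $U(\chi)$, so $\chi(v)=b$ for each
faulty block $(v,b)$. As $\chi\notin\Bad(L)$, the faulty blocks belong to
fewer than $d$ vertices.

Suppose that $F$ is not constant. Then it differs on two tuples of
witnesses that differ at a single leaf $m$. For one of them, the route of
$m$ succeeds and all the others fail. Let $v$ be one of the $d$ proper
ancestors of $m$, and let $S_v$ consist of $v$ and the subtree of its
child that does not contain $m$. The route of a leaf of $S_v$ joins that
of $m$ at $g_{v,\chi(v)}$, and the wires after this gate are correct. So
it fails at an earlier wire, and a vertex of $S_v$ has a faulty block.
The $d$ sets $S_v$ are disjoint, which is a contradiction.
\end{proof}

\subsection{The Service}\label{sec:service}

Every request contains a layout $L$. The service rejects it unless its
own VRF key is that of a source of $L$; let $i$ be the number of this
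source. The coins for an answer are obtained by applying the pseudorandom
function to the request. We write $\rho_j$ for the VRF value of source
$j$ on input $L$. The challenge will be
$\chi=\rho_1\oplus\cdots\oplus\rho_N$.

For a commitment $\alpha$ and strings $\delta,V$, let
$B[\alpha,\delta,V]$ be the circuit that returns $V$ when its input opens
$\alpha$ to $\delta$, and $\bot$ otherwise. An \emph{offer of source $j$
for $\alpha$} consists of $\delta\in\{0,1\}^{\ell_j}$, a circuit $O$, and
an accepted WI proof of the statement:
\begin{quote}
$\alpha$ opens to a string other than $\delta$, or $O$ is an obfuscation
of $B[\alpha,\delta,V]$ for a certified value $V$ of source $j$ on $L$.
\end{quote}
The commitments $\alpha$, these obfuscations, and all WI proofs have
parameter $\mu$. The first three requests implement the coin toss.
\begin{description}
\item[$\mathsf{ask}(L,j)$,] for $j>i$. Return a commitment
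$\alpha_{L,j}$ to a random string $\gamma_{L,j}\in\{0,1\}^{\ell_j}$.
\item[$\mathsf{offer}(L,\alpha)$,] for a commitment $\alpha$ to $\ell_i$
bits. Return an offer of source $i$ for $\alpha$, with a random $\delta$,
using the second branch of the statement.
\item[$\mathsf{reveal}(L,\Delta)$.] Check that $\Delta$ contains a
certified value on $L$ of each source $j<i$, and an offer for
$\alpha_{L,j}$ of each source $j>i$. Return the certified value of source
$i$ on $L$.
\end{description}
Intuitively, when source $i$ reveals $\rho_i$, it has seen the earlier
values, and it could extract each later value $\rho_j$ in about
$2^{\ell_j}$ trials. This is far fewer than the $2^{\ell_i}$ trials
needed to extract $\rho_i$ from its own offers. Hence the other values
cannot depend on $\rho_i$.

The fourth request evaluates $F$, one input at a time. Let $C_0=F$.
Given $C_{m-1}$, a \emph{vote} for the leaf $m$ consists of three
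circuits with inputs for the leaves $m+1,\ldots,n$, and an accepted WI
proof of the statement:
\begin{quote}
at least two of the three circuits are obfuscations of circuits
$C_{m-1}(\omega,\cdot)$, where each $\omega$ is a witness of
$g_{m,\chi(m)}$.
\end{quote}
These obfuscations have parameter $\kappa$. The circuit $C_m$ is the
bitwise majority of the three circuits.
\begin{description}
\item[$\mathsf{vote}(L,\Delta,\Gamma)$.] Check $\Delta$ as in
$\mathsf{reveal}$. Check that $\Gamma$ contains certified values on $L$
of all sources, which define $\chi$; that source $i$ is $g_{m,\chi(m)}$
for some leaf $m$; and that $\Gamma$ contains a passing audit for
$(L,\chi)$ and votes for the leaves $1,\ldots,m-1$. Return a vote for
$m$, made of three independent obfuscations of $C_{m-1}(\omega_0,\cdot)$
and a proof that uses the first two.
\end{description}

\subsection{Security of the Scheme and Attack on the Protocol}

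The following three results are proved in Appendix~\ref{app:cca}. In the
two lemmas, the pseudorandom function is replaced by a random function,
and the adversary knows the whole decryption key except this function and
the VRF secret key. A layout is \emph{fatal} when all sources have a
certified value on it and $\rho_1\oplus\cdots\oplus\rho_N\in\Bad(L)$.

\begin{lemma}\label{lem:coin}
An efficient adversary that makes $\mathsf{ask}$, $\mathsf{offer}$, and
$\mathsf{reveal}$ requests has negligible probability of getting a
$\mathsf{reveal}$ request accepted for a fatal layout.
\end{lemma}

\begin{lemma}\label{lem:switch}
No efficient adversary distinguishes the service from the variant that
votes with $\omega_1$ instead of $\omega_0$.
\end{lemma}

\begin{proposition}\label{prop:cca}
The public-key scheme is IND-CCA.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:unsound}]
The implementation is standard by construction and by
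Proposition~\ref{prop:cca}. The adversary proceeds as follows. It sends
its requests, suitably padded, to the decryption processes of
$P_{\mathrm{src}}$.
\begin{enumerate}
\item It has the store build the circuit, without opening or sealing any
gate. The VRF keys are distinct with overwhelming probability, so it
obtains a layout $L$, whose wires are all correct.
\item For all $i<j$, it gets $\alpha_{L,j}$ from source $i$ and an offer
for it from source $j$. It then has the sources $1,\ldots,N$ reveal their
values in this order, and computes $\chi$.
\item It opens all gates outside $U(\chi)$, which gives a passing audit.
\item It seals the gates of $U(\chi)$ in order of creation. All checks
succeed, since the copy and OR gates of $U(\chi)$ have all their parents
in $U(\chi)$, and the AND gates have one. From $P_{\mathrm{use}}$, it
gets $s$ encrypted under the key of the target.
\item It obtains the votes for the leaves $1,\ldots,n$. The circuit $C_n$
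has no input and returns the key of the target. The adversary decrypts
$s$ and sends it to $P_{\mathrm{test}}$.
\end{enumerate}
Each vote raises the size of the circuit to at most a constant power.
So $C_n$ has size at most $(\log\lambda)^{c^{n+1}}$ for a constant $c$.
This is less than $\lambda$ for large $\lambda$, since
$n\le\log\log\log\lambda$. The whole attack takes polynomial time.
\end{proof}

\section{Conclusion}\label{sec:concl}

When keys are revealed adaptively, a more precise symbolic analysis can
be a less reliable one. Under the assumptions of
Theorem~\ref{th:unsound}, the Dolev-Yao semantics accepts a protocol that
some standard implementation makes insecure, and the Horn clauses are
right not to prove its secrecy. With honestly generated keys, ordered
Horn clause proofs of join-free correspondences hold in all standard
implementations.

Theorem~\ref{th:sound} does not cover hash functions, Diffie-Hellman,
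malformed keys, or the nested and general injective correspondences
of~\cite{Bla}. Our certificate for~\eqref{eq:join} is written by hand; we
do not know whether a correspondence with joins can be computationally
false when saturation itself proves it. Finally, our attack is active,
and we do not know whether decryption requests are needed in the absence
of shared parameters.

\appendix
\section*{Appendices}

\section{Certificates}\label{app:cert}

\begin{proof}[Proof of Proposition~\ref{prop:sat}]
For every $E$, saturation preserves the derivable closed
facts~\cite[Lemma~2]{Bla}. With $\mathsf{sel}_0$, the hypotheses of the
saturated clauses are $\mev$ facts and facts $\att(x)$ with $x$ a
variable. So $D(E)$ is exactly the set of patterns that the attacker
derives from the original clauses, which gives C1. Each variable of a
conclusion, other than a session identifier, occurs in a hypothesis that
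is not an $\mev$ fact~\cite[Lemma~10]{Bla}, hence in $\att(x)$. A clause
concluding $\att(x)$ would then be a tautology, and tautologies are
removed. This gives C2.

Every derivable $\ev(\theta q_0)$ is concluded by an instance of a clause
returned by the solver, whose hypotheses are
derivable~\cite[Lemma~3]{Bla}. Its $\mev$ hypotheses are therefore in
$E$. The test of~\cite[Theorem~4]{Bla} checks that they include a
matching instance of one conjunction of $\Phi$. So $\theta\Phi$ holds in
$E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:store}]
Let $\R$ contain the attacker's clauses for names, constants, and
constructors, and all output clauses of $\Pst$ except that of the
decryption process of $P_{\mathrm{src}}$. We delete the hypotheses
$\att(\mathsf{open})$. We add the following clauses, where $k$ is the key
pattern of the process considered, $H$ lists the handles it received, and
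$r$ is the pattern of the coins of the inner encryption.
\begin{align*}
&H\wedge\att(y_j)\Rightarrow\att(k)
 &&\text{for each parent $y_j$ in $P_{\mathrm{imp}}$, $P_{\mathrm{or}}$}\\
&H\wedge\att(y_2)\Rightarrow\att(\senc(k,y_1,r))
 &&\text{for $P_{\mathrm{and}}$}\\
&H\wedge\att(y_1)\wedge\att(y_2)\Rightarrow\att(k)
 &&\text{for $P_{\mathrm{and}}$}
\end{align*}
Finally, we add
\begin{equation}\label{eq:s}
\mev(\kw{opened}(x))\wedge\mev(\kw{sealed}(x))\Rightarrow\att(s).
\end{equation}
The patterns of keys and coins contain the earlier inputs, so C2 holds.
Give level $0$ to $K$ and level $1$ to the other keys. Since parents are
proper subterms of $k$, the order condition holds.

Fix $E$, and let $D=D(E)$. No clause concludes $\att(K)$, so $K\notin D$.
Hence a pattern $[\safe,y]$ of $D$ can only come from the last output
of~$G$.

We claim that, if $[\safe,y]\in D$ and $y\in D$, then $E$ contains
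$\kw{opened}(x)$ and $\kw{sealed}(x)$ for some $x$. We use induction on
the size of $y$. The pattern $y$ is that of a gate key, it determines the
process and the parents, and $\kw{sealed}(y)\in E$. If $y$ is derived by
opening, we take $x=y$. Otherwise it is derived by an added clause. For
$P_{\mathrm{imp}}$ and $P_{\mathrm{or}}$, some parent is in $D$, and
$[\safe,y_j]\in D$ for all parents. For $P_{\mathrm{and}}$, both parents
are in $D$, and $[\safe,y_j]\in D$ for one of them. In each case, the
induction hypothesis applies to a parent.

For C1, it remains to check the attacker's destructors and the decryption
process. Pairs, signatures, and encryptions of pairs tagged $\ans$ enter
$D$ only through constructor clauses, so their contents are in $D$. Now
take an encryption in $D$ whose key is in $D$. If it comes from a
constructor clause, its plaintext is in $D$. It cannot be under $K$. If
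it wraps a gate key, the added clauses give its plaintext. If it comes
from $P_{\mathrm{use}}$, the claim and~\eqref{eq:s} give $s\in D$.

The event $\kw{leak}$ has the hypothesis $\att(s)$, which
only~\eqref{eq:s} concludes. So $\R$ proves~\eqref{eq:join}. Every event
of a symbolic execution is derivable from the original clauses, with $E$
the set of executed events~\cite[Theorem~1]{Bla}, and by C1 these clauses
derive $\att(p)$ only for $p\in D(E)$. So an execution of $\kw{leak}$
would open and seal the same key. This is impossible, since these events
are in opposite branches of the one session that created the key.
\end{proof}

We need three more properties of a certificate $\R$. A \emph{run on
patterns} is an execution in which the processes compute on closed
patterns by the rewrite rules, and receive arbitrary inputs.

\begin{lemma}\label{lem:run}
If all inputs of a run on patterns are in $D(E)$ and all its events are
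in $E$, then all its outputs are in $D(E)$. If moreover $\R$ proves
$\ev(q_0)\rightsquigarrow\Phi$ and the run executes $\theta q_0$, then
$\theta\Phi$ holds in $E$.
\end{lemma}
\begin{proof}
By induction along a branch of the process, its values, inputs, and past
events form a closed instance of those that the translation computes at
the same program point. Indeed, the values that pass a test or a
destructor are an instance of the most general unifier used by the
translation. Hence each output or event is the conclusion of an instance
of a clause of $P$ whose hypotheses are true for $E$.
\end{proof}

A closed pattern is \emph{well-formed} when the key of each cryptogram at
a plaintext position is an attacker name or a protocol key of the right
kind.

\begin{lemma}\label{lem:order}
Let $\R$ be ordered and $p\in D(E)$ be well-formed. If a protocol key
$b\notin D(E)$ occurs at a plaintext position of $p$, then this position
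is below an encryption under a protocol key $a\notin D(E)$ with
$a\prec b$.
\end{lemma}
\begin{proof}
We use induction on $p$. Let $p=\sigma p_0$, where
$H\Rightarrow\att(p_0)$ is in $\R$ and $\sigma H$ is true for $E$. If the
position is at or below a variable $x$ of $p_0$, then $\sigma x$ is a
proper subterm of $p$ and belongs to $D(E)$, by C2. We conclude by
induction. Otherwise, $p_0$ has a key pattern at this position. As $D(E)$
is closed under destructors and $b\notin D(E)$, some encryption above it
has a key $a\notin D(E)$. This key is not an attacker name, and
$\att(a)\notin\sigma H$. So $a\prec b$.
\end{proof}

Let $X$ be a finite set of atoms in which some variables have been
replaced by closed patterns. We denote by $E_X$ the set of closed events
that are not instances of an element of $X$. Patterns are stored with
sharing of subterms.

\begin{lemma}\label{lem:search}
For fixed $\R$, one can decide in polynomial time whether $p\in D(E_X)$,
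and, if so, compute a finite set $E'\subseteq E_X$ with $p\in D(E')$.
\end{lemma}
\begin{proof}
Treat the subterms of $p$ by increasing size, and match each one with the
conclusion of each clause. Replace the remaining variables of the clause
by distinct new attacker names or session identifiers. By C2, each $\att$
hypothesis concerns a subterm already treated or an attacker name, which
is in $D(\emptyset)$. Test whether the $\mev$ hypotheses are in $E_X$.
The choice of new names loses nothing: they do not occur in $X$, so if a
hypothesis is an instance of an element of $X$ for this choice, it is so
for every choice. Keep one successful clause instance per subterm, and
let $E'$ be the set of their events.
\end{proof}

\section{Proof of Theorem~\ref{th:sound}}\label{app:sound}

We fix an efficient adversary. A branch of the process applies a bounded
number of operations to its inputs, so all the games below take
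polynomial time.

\subsection{From Bitstrings to Patterns}

In the game $G_0$, the processes run on patterns, with the convention on
keys of Section~\ref{sec:comp}. For each created key $k$, the game
generates a string $\val(k)$. Keys requested by the adversary are
represented by attacker names. A table $T$ associates patterns with
strings, and receives the entry for $\pk(k)$ when $k$ is created. An
output $p$ is sent as $\emit(p)$, and an input string $u$ is delivered as
$\parse(u)$.

The function $\emit$ maps a constant to its encoding, a created key $k$
to $\val(k)$, a pair to the pair of its emitted components, and a pattern
of $T$ to its string. Any other pattern is a nonce or a cryptogram made
by the protocol. Then $\emit$ samples the nonce, or computes the
cryptogram on $\emit(m)$, where $m$ is its plaintext. It enters the
result in $T$.

The function $\parse(u)$ applies the first of these rules that fits.
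\begin{enumerate}
\item If $u$ is a constant, return it. If $u$ is a pair, return the pair
of its parsed components.
\item If $u$ is in $T$, return its pattern.
\item If $u=\val(k)$, return $k$.
\item If $u$ is a cryptogram accepted under a created key $k$ of the
right kind, with plaintext $u'$, return the cryptogram with plaintext
$\parse(u')$, key $k$, and a new attacker name as coins.
\item Return a new attacker name.
\end{enumerate}
The results of Rules~4 and~5 are entered in $T$. Parsing takes polynomial
time by I1 and I2, and all patterns of the run are well-formed.

A \emph{collision} occurs when a freshly generated nonce, key, public
part, or cryptogram equals a string that was generated or parsed before,
or the public part carried by such a string. By I3, collisions have
negligible probability in all our games, and we stop the games when they
occur.

We use the following \emph{deferral argument} twice. Suppose that two
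games differ only in that the first enters in $T$ some nonces and
cryptograms of the protocol that the second enters later or never. Give
each such pattern the same coins in both games. The games agree until a
collision occurs, or until $\parse$ is applied to the string of an entry
that the second game has not yet made. At that point, the second game has
not used the coins of this entry. So this has negligible probability,
by~I3.

\begin{lemma}\label{lem:faithful}
The probabilities of a violation in the computational semantics and in
$G_0$ differ by a negligible amount.
\end{lemma}
\begin{proof}
By the deferral argument, we may emit each nonce and cryptogram as soon
as the protocol makes it. Then every pattern held by a process has a
string. In the absence of collisions, distinct patterns have distinct
strings, by I1 and because $\parse$ creates entries only for new strings.

If the string of $p$ is a pair, a created key, or its public part, then
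$p$ has the corresponding form. If it is accepted under a created key
$k$, then $p$ is a cryptogram with key $k$ and the corresponding
plaintext. Indeed, $p$ cannot come from Rule~5: such a string was
rejected by the keys that existed then, and later keys have new public
parts. So $p$ is a cryptogram, and I2 determines its key and plaintext.

Therefore each test or operation succeeds on patterns exactly when it
succeeds on their strings, with corresponding results. The adversary has
the same view as in the computational semantics, and the arguments of
events satisfy the same equalities.
\end{proof}

\subsection{Predicting the Secret Keys}

We attach to $G_0$ a monitor that maintains a set $X$, initially empty.
It \emph{classifies} each key just before the key is generated, and each
pattern returned by Rule~2. To classify $p$, it runs the search of
Lemma~\ref{lem:search}. If $p\notin D(E_X)$, it declares $p$
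\emph{secret}. Otherwise the search returns a set $E'$, and the monitor
either declares $p$ \emph{public}, or enlarges $X$ and searches again.

This choice is dictated by a \emph{guess}, drawn uniformly at the start.
A guess is a list of at most $w$ triples. A triple designates a search by
its number, an event $e$ of the set $E'$ returned by this search, and an
atom $q$ of $\Phi$. If $e$ is an instance of $q$, the monitor adds to $X$
the atom $q$ in which the variables of $q_0$ are instantiated as in $e$.
Otherwise the triple is ignored. Since $w$ is constant, there are
polynomially many guesses.

After each event and each enlargement of $X$, the monitor checks that all
executed events are in $E_X$ and that all patterns declared public are in
$D(E_X)$. It halts the game if this fails. Two kinds of \emph{failure}
may occur before it halts:
\begin{itemize}
\item a \emph{table failure}, when Rule~2 returns a pattern that is
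declared secret;
\item a \emph{failure of $k$}, for a secret key $k$, when Rule~3 applies
with $k$, or Rule~4 applies with $k$ and $k$ is a symmetric or signing
key.
\end{itemize}

\begin{lemma}\label{lem:inv}
Consider a run without failure. Let $E$ contain its events, and let
$D(E)$ contain the patterns declared public. Then all results of $\parse$
and all outputs are in $D(E)$.
\end{lemma}
\begin{proof}
We use induction on time. The results of $\parse$ are built by
constructors from constants, attacker names, patterns declared public,
and public parts of protocol keys, which are earlier outputs. They are in
$D(E)$ by C1. The outputs are then in $D(E)$ by Lemma~\ref{lem:run}.
\end{proof}

\begin{lemma}\label{lem:guess}
For each run of $G_0$ with a violation, some guess leads to a failure.
\end{lemma}
\begin{proof}
Cut the run just after the violating event $\theta q_0$. By
join-freeness, each conjunction of $\Phi$ has an atom $q_j$ such that no
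instance of $\theta q_j$ has been executed. Let
$X^*=\{\theta q_1,\ldots,\theta q_w\}$. All executed events are in
$E_{X^*}$, and $\theta\Phi$ does not hold in $E_{X^*}$.

We define the guess along the run. Whenever a search returns a set that
contains an instance $e$ of some $\theta q_j$, we designate this search,
$e$, and $q_j$. This adds exactly $\theta q_j$ to $X$. This atom is new,
since $e\in E_X$, so at most $w$ triples are used. With this guess,
$X\subseteq X^*$ at all times, and every pattern declared public is in
$D(E_{X^*})$. Hence the monitor does not halt. If there were no failure,
Lemmas~\ref{lem:inv} and~\ref{lem:run} would show that $\theta\Phi$ holds
in $E_{X^*}$.
\end{proof}

The guess does not influence the run until the monitor halts. So the
probability of a violation is at most a polynomial times the probability
of a failure. It remains to show that the latter is negligible.

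\subsection{Erasing the Plaintexts}

Let $Q$ be a polynomial bound on the number of created keys. If the
$t$-th key is a protocol key of level $l$, its \emph{rank} is $lQ+t$.
Ranks are distinct, known at creation, and at most some polynomial $J$.
They increase along $\prec$.

Let $H_1$ be $G_0$ with its monitor, modified as follows. It halts at a
table failure. It skips Rule~3 for secret keys, and Rule~4 for secret
symmetric and signing keys. We still say that $k$ fails when a skipped
rule would have applied with $k$. The two games agree until the first
failure, so they have the same probability of failure.

For $j\le J+1$, let $H_j$ be $H_1$, except that $\emit$ computes
encryptions under secret keys of rank less than $j$ on zeros of the right
length, without emitting the plaintext. This length is computable by I1.

The proof of Lemma~\ref{lem:inv} applies to all runs of these games,
because the offending rules are never used. Let $D=D(E_X)$, for the
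current $X$ after the monitor's check. Then all past outputs and results
of $\parse$ are in $D$. A classified key is secret exactly when it is
outside $D$, since $D$ only decreases. We deduce two facts.
\begin{enumerate}
\item[(a)] \emph{In $H_j$, $\emit$ is never applied to a secret key of
rank at most $j$.} Indeed, $\emit$ starts from an output and visits only
plaintext positions. By Lemma~\ref{lem:order}, such a key is below an
encryption under a secret key of rank less than $j$, where $\emit$ stops.
\item[(b)] \emph{In $H_{J+1}$, there is no table failure.} Indeed,
$\emit$ descends only through pairs, signatures, and encryptions under
keys of $D$. By C1, it stays in $D$. So all patterns of $T$ are in $D$.
\end{enumerate}

The games $H_j$ and $H_{j+1}$ differ only when the key $k$ of rank $j$ is
a secret symmetric or decryption key. By (a), $H_j$ uses $\val(k)$ only
for its public part, for encrypting, and, if $k$ is a decryption key, for
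decrypting strings that are not in $T$. So we can run $H_j$ with a
left-or-right encryption oracle for $k$, to which we submit $\emit(m)$
and zeros, and with a decryption oracle when $k$ is a decryption key. The
left oracle gives $H_j$. The right oracle gives $H_{j+1}$, except that
the unused plaintexts are emitted. The deferral argument removes this
difference. Hence, by I4, every event that this simulation can detect has
the same probability in both games, up to a negligible amount. Since
adversaries are non-uniform, one negligible bound holds for all $j$.

The simulation detects table failures. By (b), they have negligible
probability in $H_1$.

Now let $k$ be the key of rank $i$. For $j<i$, the simulation generates
$\val(k)$ itself, so it detects failures of $k$. It is therefore enough
to bound their probability in $H_i$. By (a), $H_i$ can be run with the
oracles of the security game of $k$. Stop at a random call of $\parse$.
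If $k$ fails at this call, then its argument is either $\val(k)$, or a
valid symmetric ciphertext or signature that is not in $T$, and hence was
not returned by the oracle. Both contradict I4 if they have
non-negligible probability.

Summing over $i$, failures have negligible probability.
Lemmas~\ref{lem:guess} and~\ref{lem:faithful} now give
Theorem~\ref{th:sound}.\qed

\section{Security of the Public-Key Scheme}\label{app:cca}

We sample the random function lazily. We often fix a prefix of an
experiment by averaging, and give a reduction this prefix, and data
computed from it, as non-uniform advice.

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Suppose that an adversary succeeds with non-negligible probability, using
at most $Q$ requests. Then, for infinitely many $\lambda$, there is an
index $t$ such that it succeeds on the $t$-th distinct layout that it
mentions with probability at least $2\eta$, where $1/\eta$ is a
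polynomial.

Run the experiment until this layout $L$ is first mentioned. Let $S$ be
the state of the experiment before that request is answered, and let $i$
be the number of the service in $L$. (If there is no such $L$ or $i$, the
algorithm below gives up.) A \emph{trial} continues from $S$ with fresh
coins. It \emph{triggers} when the adversary submits an acceptable
request $\mathsf{reveal}(L,\Delta)$, and it then stops without answering.
Being fatal is a property of $L$ alone. So, with probability at least
$\eta$, $S$ is \emph{good}: $L$ is fatal, and a trial triggers with
probability at least $\eta$.

\emph{Step 1: extracting the other values.}
Let $S$ be good. A trial that triggers gives $\rho_j$ for all $j<i$. Let
$j>i$, and let $(\delta,O)$ come from the offer of source $j$ in
$\Delta$. The commitment $\alpha_{L,j}$ is fresh in each trial, and the
trial does not use its opening. If it were a commitment to zeros, the
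trial would be independent of $\gamma_{L,j}$. Commitments are hiding with
security $2^{\lambda^4}$, and $\ell_j\le\lambda^3$, so
\[
\Pr[\text{the trial triggers and }\delta=\gamma_{L,j}]
\ \ge\ (\eta-2^{-\lambda^4})\,2^{-\ell_j}-2^{-\lambda^4}
\ \ge\ \eta\,2^{-\ell_j-1}.
\]
In this case, the first branch of the statement of the offer is false.
By soundness, the second is true. Evaluating $O$ on the opening of
$\alpha_{L,j}$ then gives a certified value of source $j$.

The \emph{extractor} runs the experiment up to $S$, and then makes
$2^{\ell_i-\lceil\lambda/2\rceil}$ trials. If it has found certified
values of all sources $j\ne i$, it outputs $L$ and
$\sigma=\bigoplus_{j\ne i}\rho_j$. It \emph{wins} when
$\sigma\oplus\rho_i\in\Bad(L)$. We have $\ell_i\ge\lambda$, and
$\ell_i\ge\ell_j+\lambda$ for $j>i$. So, from a good state, it finds all
the values except with probability
$N\exp(-\eta\,2^{\lambda/2-2})$. VRF values are unique, so it wins with
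probability at least $\eta/2$. Its size is
$2^{\lambda^3}\lambda^{O(1)}$.

\emph{Step 2: removing $\rho_i$.}
The extractor uses the certified value of source $i$ on $L$ only to
answer requests $\mathsf{offer}(L,\alpha)$. We \emph{simulate} such an
answer as follows. Choose $\delta$ at random, and open $\alpha$ by
exhaustive search. If it opens to $\delta$, give up. Otherwise, obfuscate
the circuit that always returns $\bot$, and prove the first branch of the
statement.

Consider the hybrids in which the first $h$ of these answers are
simulated and the later ones are real, for
$0\le h\le Q\,2^{\lambda^3}$. To compare two consecutive hybrids, fix the
execution up to the choice of $\delta$ in the answer where they differ.
Give as advice this execution, the VRF secret key, the opening of
$\alpha$, and the faulty blocks of $L$. The rest of the experiment,
including the test for winning, needs no exhaustive search and has size
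$2^{\lambda^3}\lambda^{O(1)}$.

If $\alpha$ does not open to $\delta$, we first change the witness of the
WI proof to the opening of $\alpha$. We then change the obfuscated
circuit, which is possible because $B[\alpha,\delta,V]$ always returns
$\bot$. This costs at most $2\cdot2^{-\lambda^4}$. Each $\alpha$ opens to
its $\delta$ with probability $2^{-\ell_i}$, and there are at most
$Q\,2^{\ell_i-\lambda/2}$ offers. So, in total, simulation changes the
probability of winning by at most
\[
Q\,2^{-\lambda/2}+2Q\,2^{\lambda^3-\lambda^4},
\]
which is negligible.

\emph{Step 3: breaking the VRF.}
The simulated extractor has size $2^{O(\mu)}$, and needs certified values
of the service's VRF only on inputs other than $L$. It can also compute
the faulty blocks of $L$ within this size, by exhaustive search on the
commitments of parameter $\kappa$. Given a candidate $\rho$ for the value
on $L$, test whether $\sigma\oplus\rho\in\Bad(L)$. The test succeeds with
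probability at least $\eta/3$ when $\rho=\rho_i$, and at most $W^{-d}$
when $\rho$ is uniform. This contradicts the security $2^{\mu^2}$ of the
VRF.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
In hybrid $h$, the first $h$ distinct accepted $\mathsf{vote}$ requests
are answered with $\omega_1$, and the others with $\omega_0$. An
adversary that knows both witnesses can answer $\mathsf{vote}$ requests
itself, using $\mathsf{reveal}$ to check $\Delta$. So, by
Lemma~\ref{lem:coin}, in each hybrid a $\mathsf{vote}$ request is
accepted for a fatal layout with negligible probability.

To compare hybrids $h-1$ and $h$, fix the execution up to the $h$-th
accepted request, and assume that its layout is not fatal. Then
$\chi\notin\Bad(L)$. By Lemma~\ref{lem:const}, $F$ returns the same value
$z$ on all tuples of witnesses, and it returns $\bot$ on all other
inputs. We claim that every $C_m$ defined by the request has this
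property too, for the remaining leaves. Indeed, if $C_{m-1}$ has it, then
$C_{m-1}(\omega,\cdot)$ has it for both witnesses $\omega$. By soundness
of the WI proof and correctness of obfuscation, two of the three circuits
of the vote compute this function, and so does their majority.

Thus, for the leaf $m$ of the service, $C_{m-1}(\omega_0,\cdot)$ and
$C_{m-1}(\omega_1,\cdot)$ are equivalent. For each of the three circuits
of the answer in turn, make the WI proof use the other two, and then
replace this circuit by an obfuscation of $C_{m-1}(\omega_1,\cdot)$.
Finally, make the proof use the first two circuits. Each step is
indistinguishable, because the rest of the experiment is efficient. There
are polynomially many hybrids, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cca}]
Let $(0,c_0^*,c_1^*,c_2^*)$ be the challenge ciphertext. We make five
indistinguishable changes to the IND-CCA game.
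\begin{enumerate}
\item Replace the pseudorandom function by a random function.
\item Let $c_2^*$ encrypt zeros, and reject all decryption queries
$(0,c_0,c_1,c_2^*)$. Such queries were already rejected, since they must
have $(c_0,c_1)\ne(c_0^*,c_1^*)$. The service does not use $dk_2$, so
this step follows from IND-CCA security for $ek_2$.
\item Let $c_1^*$ encrypt zeros. The key $dk_1$ is used only in
$\kw{com}_1$, whose opening is not used. So we can make $\kw{com}_1$
commit to zeros, apply IND-CPA security for $ek_1$, and restore
$\kw{com}_1$.
\item Let the service vote with $\omega_1$, by Lemma~\ref{lem:switch}.
\item Let $c_0^*$ encrypt zeros, as in the third step.
\end{enumerate}
The last game depends on the challenge plaintext only through its length.
\end{proof}

\end{document}
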